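# The Fitted Conditional Mode in Frontier Models: Sharp Risk Bounds under Normal Noise and Sparse Inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close the conditional mode estimator of technical inefficiency can come to the minimax risk when the frontier model is fitted by maximum likelihood. We assume normal noise, bounded regressors, a compact parameter set for the frontier and noise variance, and at most $s$ inefficient firms among $n$, where $\log n\ll s\ll n$. For every family of unimodal inefficiency densities that permits arbitrarily small inefficiency, the worst-case squared error of the fitted mode is asymptotically at least $9/8$ times the minimax risk. For convex densities and for scale families the factor is $7/6$. Both constants are attained, the second by the Lomax distribution with tail index six. Fixing parameters at their true values makes matters worse: the best factor is $5/4$ if the noise variance is fixed and $3/2$ if the frontier is fixed as well. Log-concave families, including the exponential and half normal, miss the minimax risk by a power of $n/s$.

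**Keywords:** Stochastic Frontier Model, Conditional Mode, Maximum Likelihood, Minimax Risk, Sparsity.

## 1 Introduction

Consider $n$ firms in the stochastic frontier model of Aigner et al. (1977) and Meeusen and van den Broeck (1977):

$$y_i=X_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,\qquad i=1,\dots,n, \tag{1}$$

with noise $v_i\sim N(0,\sigma_v^2)$ and inefficiency $u_i\ge0$. Inefficiency is usually estimated in two steps. One chooses a family of densities for $u_i$ and maximizes the likelihood. One then reports the mean or the mode of the fitted distribution of $u_i$ given the residual (Jondrow et al., 1982).

Horrace, Jung and Yang (2022; hereafter HJY) argue for the mode. Under exponential inefficiency with mean $\sigma_u$, it is the soft threshold $[-\varepsilon_i-\lambda]_+$ with $\lambda=\sigma_v^2/\sigma_u$. They prove a near-minimax risk bound when $\lambda=\sigma_v(2\log n)^{1/2}$. In applications, however, the likelihood chooses $\lambda$, and HJY suggest that the fitted value may be about right in competitive markets. Does maximum likelihood tune the mode correctly? If it fails for the exponential family, is there any family for which it succeeds?

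We answer both questions for markets in which a vanishing fraction of firms is inefficient, under the boundedness and growth conditions of Assumption 1 below.

First, no unimodal specification succeeds. If a fit is at least as likely as the model without inefficiency, the worst-case risk of its conditional mode is asymptotically at least $9/8$ times the minimax risk. The family may be nonparametric and may change with $n$. For convex densities, and for families with a fixed shape and a free scale, the bound rises to $7/6$.

Second, log-concave specifications miss the minimax rate by a polynomial factor. This applies, under normal noise, to every inefficiency density tabulated by HJY.

Lastly, we find the exact asymptotic worst-case risk of the fitted mode in two heavy-tailed families, which attain the constants $7/6$ and $9/8$. The calculation also shows that estimating the frontier and the noise variance can help the mode. With Lomax inefficiency of tail index six, the risk is $7/2$ times minimax when both are fixed at their true values and $7/6$ times minimax when both are estimated.

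The closest earlier results concern sparse normal means with known location and variance. Thresholds based on the false discovery rate attain the minimax constant adaptively (Abramovich et al., 2006; Jiang and Zhang, 2013). For priors fitted by likelihood, Johnstone and Silverman (2004) prove rate optimality of a posterior median, and van der Pas et al. (2017) and Castillo and Mismer (2018) study rates for the whole posterior. Song (2020) and Han (2026) relate the prior's tail to contraction constants and to the risk of the posterior mean. Armagan et al. (2013) study the mode under the two-sided Lomax prior. Castillo et al. (2015) show that a Laplace prior tuned for its mode gives a poor posterior, and Ročková (2018) relates the threshold of a posterior mode to the height of the prior's spike. These last two observations are forerunners of our lower bound. In the frontier literature, Zeebari et al. (2021) regularize the conditional estimators to reduce their shrinkage. We know of no earlier bound that covers all unimodal likelihood fits, and of no sharp constant for a mode fitted jointly with the location and variance.

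Section 2 defines the estimator. Section 3 gives the lower bounds, Section 4 shows that the constants are attained, and Section 5 concludes. The Appendix contains the proofs.

## 2 The Fitted Conditional Mode

### 2.1 Setting

**Assumption 1**

*(i) The $v_i$ are i.i.d. $N(0,\sigma_v^2)$. The $X_i\in\mathbb R^d$ are nonrandom, uniformly bounded, and include a constant. The quantities $d$, $\beta$ and $\sigma_v>0$ are fixed.*

*(ii) The vector $\boldsymbol u$ is nonrandom and lies in $\mathcal U_s=\{\boldsymbol u\in[0,\infty)^n:\#\{i:u_i>0\}\le s\}$, where $s/\log n\to\infty$ and $s/n\to0$.*

*(iii) Estimates of $\beta$ and $\sigma_v$ are confined to fixed compact sets $\mathcal B\subset\mathbb R^d$ and $\mathcal S\subset(0,\infty)$ whose interiors contain the true values.*

The nonzero inefficiencies may be arbitrarily small or large. We distinguish three parameter sets $\Theta$, the last of which is the one used in practice.

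- **Case A:** $\Theta=\{\beta\}\times\{\sigma_v\}$. The frontier and the variance are fixed at their true values.
- **Case B:** $\Theta=\mathcal B\times\{\sigma_v\}$. The frontier is estimated.
- **Case C:** $\Theta=\mathcal B\times\mathcal S$. Both are estimated.

A *unimodal density* will mean a bounded, upper semicontinuous density $f$ on $[0,\infty)$ that is continuous at zero, nondecreasing on $[0,m]$ and nonincreasing on $[m,\infty)$. Here $m$ denotes its largest maximizer. In every class of densities below we also allow the point mass $\delta_0$, which represents the absence of inefficiency.

A *fit* is a triple $\theta=(\tilde\beta,\sigma,f)$ with $(\tilde\beta,\sigma)\in\Theta$ and $f$ unimodal. Writing $\phi_\sigma$ for the $N(0,\sigma^2)$ density, its log-likelihood is

$$\ell(\theta)=\sum_{i=1}^n\log p_{\sigma,f}(X_i'\tilde\beta-y_i),\qquad p_{\sigma,f}(e)=\int\phi_\sigma(e-w)f(w)\,dw .$$

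Let $M(e;\sigma,f)$ be any maximizer of $f(w)\phi_\sigma(e-w)$ over $w\ge0$, with $M(e;\sigma,\delta_0)=0$. For a data-dependent fit $\hat\theta=(\hat\beta,\hat\sigma,\hat f)$, the *fitted conditional mode* is

$$\hat u_i^m=M(\hat e_i;\hat\sigma,\hat f),\qquad \hat e_i=X_i'\hat\beta-y_i . \tag{2}$$

All selections are assumed measurable. We call $\hat\theta$ *likelihood-based* if

$$\ell(\hat\theta)\ge\ell(\beta,\sigma_v,\delta_0)-s . \tag{3}$$

Condition (3) holds for exact or approximate maximum likelihood over any family that has $\delta_0$ in its weak closure. It also holds after a data-driven choice among several such fits.

### 2.2 The Benchmark

With known $\beta$ and $\sigma_v$, the minimax squared error over $\mathcal U_s$ is $(1+o(1))\,2\sigma_v^2s\log(n/s)$ (Donoho et al., 1992). We therefore measure an estimator by

$$\mathcal R_n(\hat{\boldsymbol u})=\frac{\sup_{\boldsymbol u\in\mathcal U_s}E\sum_{i=1}^n(\hat u_i-u_i)^2}{2\sigma_v^2\,s\log(n/s)} .$$

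Asymptotic minimaxity means $\mathcal R_n\to1$. The benchmark serves only to interpret our results and is not used in the proofs.

## 3 Lower Bounds for the Fitted Mode

### 3.1 Unimodal Specifications

The bounds depend on an integer $r$. Put $r=1$ in Case A and $r=2$ in Case B. In Case C, put $r=3$ if $\hat f$ is always convex, or if it always has the form $g(\cdot/\tau)/\tau$ for one fixed unimodal density $g$. Put $r=4$ otherwise.

**Theorem 1** *Under Assumption 1, the conditional mode of every likelihood-based fit satisfies*

$$\liminf_{n\to\infty}\mathcal R_n(\hat{\boldsymbol u}^m)\ge1+\frac1{2r}.$$

Informally, the likelihood responds to probability masses, whereas the mode compares heights. Take $\sigma_v=1$, and suppose the fitted density has a peak of width $\tau$ near zero. The likelihood allows a tail mass of at most about $s/n$. The mode leaves the peak only when the tail overcomes a height of $1/\tau$, so its squared threshold is at least about

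$$2\log(n/s)+2\log(1/\tau).$$

A wide peak would be best, but the efficient firms limit its width. With a fixed frontier they reveal the peak through its mean, which is of order $\tau$. A fitted intercept absorbs the mean and leaves the variance, of order $\tau^2$. A fitted noise variance absorbs that too and leaves the third cumulant, of order $\tau^3$. This is the mechanism behind the slow convergence of maximum likelihood at zero inefficiency (Lee, 1993). A nearly uniform peak also hides the third cumulant, but Lemma 2 in the Appendix shows that no decreasing density can hide both the third and the fourth. In each case $n\tau^{2r}$ can be at most about $s$, which gives the constant $1+1/(2r)$.

The proof uses $s$ equal inefficiencies of order $\{\log(n/s)\}^{1/2}$. For $s=\lceil\log^2n\rceil$, the bound in Theorem 2 of HJY at such a vector is $(1+o(1))\,2\sigma_v^2s\log n$. That bound, which they state for a prescribed threshold, therefore does not extend to any likelihood-based fit.

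### 3.2 Log-Concave Specifications

**Theorem 2** *Under Assumption 1, suppose that a likelihood-based fit always has $\hat f$ log-concave. Then, for every $\delta>0$ and all large $n$,*

$$\mathcal R_n(\hat{\boldsymbol u}^m)\ge(n/s)^{1/(r+1)-\delta}.$$

For the normal-exponential and normal-half normal models with all parameters estimated, the exponent is $1/4-\delta$. We do not claim that the exponents in Theorem 2 are sharp.

The proof also bears on HJY's zero-mode subset $\{i:\hat u_i^m=0\}$. Suppose $s$ firms lie $\sigma_v(n/s)^\xi$ below the frontier, where $0<\xi<1/8$, and the rest are efficient. With probability tending to one, the fitted normal-exponential model puts all but a vanishing fraction of these $s$ firms in the zero-mode subset.

## 4 Specifications That Attain the Bounds

### 4.1 Exact Asymptotic Risk

Fix $\bar\tau>0$. We consider two families $\{f_\tau:0\le\tau\le\bar\tau\}$, each with $f_0=\delta_0$:

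$$\text{Lomax:}\qquad f_\tau(w)=\frac\alpha\tau\Big(1+\frac w\tau\Big)^{-1-\alpha},\qquad \alpha>0\text{ fixed}; \tag{4}$$

$$\text{Plateau:}\qquad f_\tau(w)=\frac{\mathbf 1\{w\le\tau\}+(1+w/\tau^3)^{-3}}{\tau+\tau^3/2}. \tag{5}$$

The plateau density is nearly uniform, with a narrow cusp at zero and a thin polynomial tail. In both families the mass beyond a fixed positive point is of order $\tau^q$, where $q=\alpha$ for (4) and $q=8$ for (5). We use the Lomax family in Cases A, B and C, with $r=1,2,3$ respectively. We use the plateau family only in Case C, with $r=4$.

Let $(\hat\beta,\hat\sigma,\hat\tau)$ maximize the likelihood over $\Theta\times[0,\bar\tau]$. This requires no knowledge of $s$ and allows $\hat\tau=0$. For a constant $\vartheta$, define

$$\hat u_i^{(\vartheta)}=M\big(\hat e_i;\sqrt\vartheta\,\hat\sigma,f_{\hat\tau}\big).$$

The choice $\vartheta=1$ gives the fitted conditional mode (2).

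**Theorem 3** *Under Assumption 1, for the families and cases just described and any fixed $\vartheta\in(q/(1+q),1]$,*

$$\lim_{n\to\infty}\mathcal R_n(\hat{\boldsymbol u}^{(\vartheta)})=\frac{\vartheta\,(1+q)}{\min(q,2r)} .$$

Taking $\vartheta=1$ and $q=2r$ shows that every constant in Theorem 1 is sharp.

**Table 1: Smallest Limiting Risk Ratio of a Fitted Conditional Mode**

| Estimated besides $f$ | Densities allowed | Smallest ratio | Attained by |
|---|---|---|---|
| Nothing | Unimodal | $3/2$ | Lomax, $\alpha=2$ |
| $\beta$ | Unimodal | $5/4$ | Lomax, $\alpha=4$ |
| $\beta,\sigma_v$ | Convex, or a scale family | $7/6$ | Lomax, $\alpha=6$ |
| $\beta,\sigma_v$ | Unimodal | $9/8$ | Plateau |

### 4.2 Implications

The Lomax mode is easy to compute (compare Armagan et al., 2013). It equals

$$\tfrac12\Big[e-\tau+\sqrt{(e+\tau)^2-4(1+\alpha)\sigma^2}\Big]$$

when this number is real, positive and gives a larger conditional density than zero does. Otherwise zero is a mode. It therefore still produces exact zeros.

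The factors in Table 1 are not a price for being ignorant of $s$, $\beta$ or $\sigma_v$. For $\alpha\le2r$, the limit in Theorem 3 approaches one as $\vartheta$ decreases to $\alpha/(1+\alpha)$. The fitted parameters thus carry enough information to come arbitrarily close to minimaxity. The loss comes from using the same model for the likelihood and for the mode.

## 5 Conclusions

Under Assumption 1, maximum likelihood does not tune the conditional mode to be asymptotically minimax for any unimodal family that permits arbitrarily small inefficiency. The loss is polynomial for log-concave families. With all parameters estimated, it is a factor of $7/6$ for the Lomax family with tail index six, and no scale family does better.

These are first-order results in $\log(n/s)$, so the limits may be approached slowly, and we make no claim about small samples. Laplace noise and moment-based fits that violate (3) lie outside our analysis.

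## Appendix

### Notation

We rescale so that $\sigma_v=1$. In (5) this replaces $\tau^3$ by a constant multiple of itself, which changes only constants below. Put $\rho=s/n$ and $L=\log(1/\rho)$. Assumption 1 implies $\log^2n=o(sL)$. The positive constants $c,C$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform over $\boldsymbol u$ and over fits.

Let $z_i=-v_i$ and $e_i=-\varepsilon_i=u_i+z_i$. Let $I_1$ be a set of $s$ firms containing all the inefficient ones, and let $I_0$ be its complement. For a fit $\theta$, put

$$b_i=X_i'(\beta-\tilde\beta),\qquad p_i(e)=p_{\sigma,f}(e-b_i).$$

Then $|b_i|\le C$, $\ell(\theta)=\sum_i\log p_i(e_i)$ and $\hat e_i=e_i-\hat b_i$. The function $p_i$ is the density of $b_i+\sigma Z+W$, where $Z\sim N(0,1)$ and $W\sim f$ are independent.

Write $\phi=\phi_1$ and $H_i^2=\int(\sqrt{p_i}-\sqrt\phi)^2$. The total variation distance between $p_i$ and $\phi$ is at most $H_i$, and for every interval $J$,

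$$\int_Jp_i\le2\int_J\phi+2H_i^2 . \tag{6}$$

By unimodality, $M(e;\sigma,f)$ lies between $\min(e,m)$ and $\max(e,m)$. For $f=\delta_0$ we set $m=0$ and $f(m)=\infty$.

### Some Results on Nearly Normal Fits

The first lemma is a version of the likelihood-ratio and entropy bounds of Wong and Shen (1995) and Ghosal and van der Vaart (2001).

**Lemma 1** *There is an event $\Omega$ of probability $1-O(n^{-3})$ on which $\sum_{I_1}z_i^2\le2s$ and, simultaneously for all fits,*

$$\sum_{I_0}\log\frac{p_i(z_i)}{\phi(z_i)}\le-\sum_{I_0}H_i^2+C\log^2n .$$

*Proof.* The first assertion fails with probability at most $\exp(-cs)=o(n^{-3})$. Put $N=\sqrt{8\log n}$, so that $P(\max_i|z_i|>N)\le2n^{-3}$.

Fourier inversion gives $|p_{\sigma,f}^{(k)}|\le C^{k+1}\sqrt{k!}$. Hence on $|e|\le N'=N+C$, the Taylor polynomial of $p_{\sigma,f}$ at zero of degree $\lceil C_1\log n\rceil$ has error at most $n^{-7}$, if $C_1$ is large. By Cauchy–Schwarz, $\sum_k(CN')^k/\sqrt{k!}=n^{O(1)}$.

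Round $\tilde\beta$, and the numbers $p_{\sigma,f}^{(k)}(0)/(C^{k+1}\sqrt{k!})\in[-1,1]$ up to that degree, to a grid of mesh $n^{-C_2}$ with $C_2$ large. Choose one fit from each nonempty cell. This gives a set $\mathcal N$ with $\log|\mathcal N|\le C\log^2n$. Every fit has a representative in $\mathcal N$ whose densities $\bar p_i$ satisfy $|p_i-\bar p_i|\le n^{-6}$ on $[-N,N]$. Since $\phi\ge cn^{-4}$ there,

$$\big|\sqrt{p_i/\phi}-\sqrt{\bar p_i/\phi}\big|\le C/n\quad\text{on }[-N,N].$$

Let $Y_i=\big(\sqrt{\bar p_i(z_i)/\phi(z_i)}+C/n\big)\mathbf 1\{|z_i|\le N\}$. Then $EY_i\le1-H_i^2/2+2C/n$ for every fit in the cell. By Markov's inequality and a union bound, with probability at least $1-n^{-3}$ we have

$$\prod_{I_0}Y_i\le n^3|\mathcal N|\prod_{I_0}EY_i$$

for all representatives. When $\max_i|z_i|\le N$, the left side dominates $\prod_{I_0}\sqrt{p_i(z_i)/\phi(z_i)}$. Taking logarithms gives the result. ∎

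**Lemma 2** *Let $U$ be uniform on $[0,1]$ and independent of $V\in[0,A]$. Put $a=EV$ and $D=V-a$. The cumulants of $UV$ satisfy*

$$\kappa_1=\frac a2,\qquad \kappa_2\ge\frac{a^2}{12},\qquad 4\kappa_3=E[VD^2]\ge a(ED_+)^2,\qquad a^4\le240\,(11A\kappa_3-\kappa_4).$$

*Proof.* Expanding the powers of $UV-a/2=a(U-\tfrac12)+UD$ gives

$$\kappa_2=\frac{a^2}{12}+\frac{ED^2}3,\qquad \kappa_3=\frac{aED^2+ED^3}4,\qquad \kappa_4+3\kappa_2^2=\frac{a^4}{80}+Q,$$

where $Q=E\big[D^2\big(\tfrac15a^2+\tfrac3{10}aD+\tfrac15D^2\big)\big]$. The first three claims follow, since $V\ge a$ when $D\ge0$. It also follows that $\kappa_4\le-a^4/120+Q$.

The inner bracket in $Q$ is at most $V^2/5\le AV/5$ when $D\ge0$, and at most $a^2/5$ when $-a\le D<0$. Moreover $ED_-^2\le aED_-=aED_+\le2\sqrt{a\kappa_3}$. Hence

$$Q\le\tfrac45A\kappa_3+\tfrac25a^2\sqrt{a\kappa_3}\le\tfrac45A\kappa_3+\frac{a^4}{240}+\tfrac{48}5a\kappa_3\le\frac{a^4}{240}+11A\kappa_3 .\qquad∎$$

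**Lemma 3** *Let $h\to0$. Consider fits, from the class that defines $r$, such that $m\le h$ and $H_j\le h$ for some $j$. Uniformly over these fits, $\sigma\to1$ and $f(m)\ge h^{-1/r+o(1)}$.*

*Proof.* By Khintchine's theorem (Feller, 1971, Section V.9), $(W-m)_+$ has the law of $UV$, with $U$ uniform and $V\ge0$ independent of $U$. Here $P(V\in dv)=-v\,df(m+v)$ for $v>0$. Since $|W-(W-m)_+|\le h$, the law of $b_j+\sigma Z+UV$ is within $Ch$ of $N(0,1)$ in total variation. With $A=\log(1/h)$, it follows that

$$P(V>A)\le2P(UV>A/2)\le4P(\sigma Z+UV>A/2)\le Ch .$$

Put $\tilde V=V\mathbf 1\{V\le A\}$. The law of $b_j+\sigma Z+U\tilde V$ is again within $Ch$ of $N(0,1)$. Outside $[-2A,2A]$, each of these two laws contributes $O(\exp(-cA^2))$ to its first four moments. Their first four moments, and hence their first four cumulants, therefore differ by at most $\eta=ChA^4=h^{1-o(1)}$. In the notation of Lemma 2, applied to $\tilde V$,

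$$|b_j+\kappa_1|,\quad|\sigma^2-1+\kappa_2|,\quad|\kappa_3|,\quad|\kappa_4|\ \le\ \eta .$$

Lemma 2 gives $a^4\le CA\eta$. Thus $\kappa_2\le Aa\to0$, and so $\sigma\to1$.

Markov's inequality gives $P(W\le m+2a+2h)\ge1/2$, so $f(m)\ge c/(a+h)$. It therefore suffices to show that $a^r\le h^{1-o(1)}$. We have done this for $r=4$. In Case A, $b_j=0$ gives $a\le2\eta$. In Case B, $\sigma=1$ gives $a^2\le12\eta$. The two classes with $r=3$ remain.

*Convex $f$.* Here $m=0$, and $V$ has density $v|f'(v)|$ with $|f'|$ nonincreasing. We may assume $a>0$. Then

$$P(|\tilde V-a|<a/2)\le a^2|f'(a/2)|\le8P(V\le a/2)\le8P(|\tilde V-a|\ge a/2).$$

Hence $P(|D|\ge a/2)\ge1/9$ and $ED_+=E|D|/2\ge a/36$. Lemma 2 gives $a^3\le C\eta$.

*Scale family $f=g(\cdot/\tau)/\tau$.* We bound $\tau$ directly. If the largest maximizer of $g$ is positive, then $m\le h$ gives $\tau\le Ch$. Otherwise $g$ is nonincreasing and not uniform, so $V=\tau V_0$ for a fixed, positive, nondegenerate $V_0$. Choose disjoint compact intervals $J_1,J_2\subset(0,\infty)$ in which $V_0$ falls with positive probability. Because $P(V>A)\to0$, we have $P(\tilde V\in\tau J_k)\ge c$ for $k=1,2$. One of the intervals $\tau J_k$ is at distance at least $c\tau$ from $a$, so $4\kappa_3=E[\tilde VD^2]\ge c\tau^3$. In both cases $\tau\le h^{1/3-o(1)}$, and $f(m)=\max g/\tau$. ∎

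### Proof of Theorem 1

**Step 1: a reduction.** Set $u_i=\mu$ on $I_1$, where $\mu\to\infty$ and $h=L\mu\sqrt\rho\to0$. With probability tending to one, the following all hold:

- the event $\Omega$ occurs;
- at least $cn$ firms in $I_0$ have $\hat e_i\ge1$;
- all but $o(s)$ firms in $I_1$ have $\hat e_i\le\mu+\sqrt\mu$.

The last two statements use only $|\hat b_i|\le C$. We work on this event and omit hats on the fitted parameters.

Since $\log(p_i(e)/\phi(e))\le C+e^2/2$, condition (3) and Lemma 1 give

$$\sum_{I_0}H_i^2\le Cs\mu^2+C\log^2n\le Cs(\mu^2+L).$$

Thus $H_j\le h$ for some $j$.

If $m>h$, at least $cn$ efficient firms have modes of at least $h$, and the loss is at least $cnh^2\ge s\mu^2$. If $f=\delta_0$, the loss equals $s\mu^2$. In the remaining case Lemma 3 applies, and we will show that

$$M(e;\sigma,f)<2\quad\text{for all }e\le\mu+\sqrt\mu . \tag{7}$$

Once (7) is established, the loss is at least $(1-o(1))s\mu^2$ in every case, and so is the risk.

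**Step 2: proof of (7).** Fix $1<c_1<c_2<1+1/(2r)$, and take $\mu=\sqrt{2c_1L}$ and $t=\sqrt{2c_2L}$. Then $h=\rho^{1/2-o(1)}$, so Lemma 3 gives $\sigma\to1$ and $f(m)\ge\rho^{-1/(2r)+o(1)}$.

Suppose some $e_0\le t$ has a mode $w\ge2$. Then $w\le t$, and

$$f(w)\phi_\sigma(e-w)\ge f(m)\phi_\sigma(e-m)$$

holds at $e=e_0$. Since $w>m$, it holds for every larger $e$. The density $f$ is nonincreasing on $[w-1,w]$, so for $e\in[t,t+1]$,

$$p_{\sigma,f}(e)\ge f(w)\phi_\sigma(e-w+1)\ge\exp(-Ct)\,f(m)\phi_\sigma(e-m)\ge\rho^{\,c_2-1/(2r)+o(1)} .$$

On the other hand, (6) with $J=[t+b_j,t+b_j+1]$ gives $\int_t^{t+1}p_{\sigma,f}\le\rho^{1-o(1)}$. This is a contradiction, because $c_2-1/(2r)<1$.

Hence (7) holds and $\liminf\mathcal R_n\ge c_1$. Let $c_1$ increase to $1+1/(2r)$. ∎

### Proof of Theorem 2

Apply Step 1 above with $\mu=\rho^{-\xi}$, where $0<\xi<1/(2r+2)$. Put $\Delta=3/f(m)$. Lemma 3 gives $\Delta\le\rho^{(1/2-\xi)/r-o(1)}$, so $\mu\Delta\to0$.

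Monotonicity gives $\Delta f(m+\Delta)\le1$, that is, $f(m+\Delta)\le f(m)/3$. By log-concavity, $f(w)\le f(m)\exp(-(w-m)/\Delta)$ for $w\ge m+\Delta$. For such $w$ and any $e\le2\mu$,

$$\log\frac{f(w)\phi_\sigma(e-w)}{f(m)\phi_\sigma(e-m)}\le(w-m)\Big(\frac{2\mu}{\sigma^2}-\frac1\Delta\Big)<0 .$$

Thus $M(e;\sigma,f)<m+\Delta<2$, which is (7). The risk is at least $(1-o(1))s\rho^{-2\xi}$, and $2\xi$ can be taken arbitrarily close to $1/(r+1)$. ∎

For the exponential family, $m=0$ and $\Delta=3\hat\sigma_u$. The threshold $\hat\sigma^2/\hat\sigma_u$ then exceeds $2\mu$, which proves the statement about the zero-mode subset in Section 3.2.

### Some Results on the Lomax and Plateau Families

Set $\alpha=2$ for the plateau family. Both families consist of nonincreasing densities. Directly from (4) and (5), uniformly in $0<\tau\le\bar\tau$,

$$f_\tau(0)\asymp\frac1\tau,\qquad f_\tau(w)\asymp\tau^qw^{-1-\alpha}\ \ (w>\tau),\qquad \frac{f_\tau(w)}{f_\tau(0)}\le\exp\{-c\min(w/\tau,1)\}. \tag{8}$$

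Define

$$\gamma=\min(q,2r),\quad \psi(e)=(1+e)^{-1-\alpha},\quad \Lambda=\max\{\log(1/\tau),0\},\quad T^2=2\vartheta(1+q)\sigma^2\Lambda,$$

with $\Lambda=T=\infty$ when $\tau=0$. Abbreviate $M(e)=M(e;\sqrt\vartheta\sigma,f_\tau)$, so that $0\le M(e)\le e_+$.

**Lemma 4** *Fix $\delta\in(0,1)$.*

*(a) For all sufficiently small $\tau$, $M(e)=0$ whenever $e\le(1-\delta)T$.*

*(b) For all $\tau\le\bar\tau$, $e-M(e)\le C_\delta$ whenever $e\ge(1+\delta)T$.*

*Proof.* We may assume $\tau>0$. The mode maximizes

$$G(w)=\log\frac{f_\tau(w)}{f_\tau(0)}+\frac{ew-w^2/2}{\vartheta\sigma^2},\qquad G(0)=0 .$$

(a) For $0<w\le1/\Lambda$, (8) gives $G(w)\le-c\min(w/\tau,1)+C\sqrt\Lambda\,w<0$. For $w>1/\Lambda$,

$$G(w)\le-(1+q)\Lambda+C\log\Lambda+(1-\delta)^2(1+q)\Lambda<0 .$$

(b) We may assume that $e$ exceeds a large constant depending on $\delta$. Then (8) gives $G(e)\ge c_\delta e^2$. For $w\le1+\bar\tau$ we have $G(w)\le Ce<G(e)$. For $1+\bar\tau<w\le e$, we have $e/w\le1+e-w$, and so

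$$G(w)-G(e)\le C+(1+\alpha)\log(1+e-w)-c(e-w)^2 .$$

This is negative unless $e-w\le C$. ∎

**Lemma 5** *For every fit with $f=f_\tau$ and every real $e$, $c\exp(-e^2/\sigma^2)\le p_i(e)\le C$. For fixed $\zeta\in(0,1/4]$ and all $e\ge0$,*

$$c_\zeta\Big[\exp\Big(-\frac{(1+\zeta)e^2}{2\sigma^2}\Big)+\tau^q\psi(e)\Big]\le p_i(e)\le C_\zeta\Big[\exp\Big(-\frac{(1-\zeta)e^2}{2\sigma^2}\Big)+\tau^q\psi(e)\Big].$$

*In particular, $p_i(e)\le C\psi(e)$ for $e\ge0$.*

*Proof.* Clearly $p_i\le\phi_\sigma(0)\le C$. The Gaussian lower bounds follow from $P(W\le C)\ge1/2$. The polynomial lower bound follows from (8) by integrating over $w\in[e+\bar\tau+1,e+\bar\tau+2]$.

For the last upper bound we may take $e$ large. When $w\le\zeta e/4$, we have $e-b_i-w\ge(1-\zeta/2)e$, which gives the Gaussian term. When $w>\zeta e/4$, (8) gives $f_\tau(w)\le C_\zeta\tau^q\psi(e)$. ∎

**Lemma 6** *As $\tau\to0$, there are fits with $f=f_\tau$, $\sigma\to1$ and a common density $p_i=p$ such that $\int\phi^2/p\le1+\tau^{\gamma-o(1)}$.*

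*Proof.* Let $W_1$ have the law of $W$ given $W\le1/\Lambda$. Put $b=0$ in Case A and $b=-EW_1$ otherwise. Put $\nu=\operatorname{Var}W_1$ in Case C and $\nu=0$ otherwise. Take $\sigma^2=1-\nu$, and shift the intercept so that every $b_i$ equals $b$. This is allowed for small $\tau$ by Assumption 1(iii).

Let $Y=b+W_1$, so that $|Y|\le1/\Lambda$ and $\nu\le1/\Lambda^2$. Let $\tilde p$ be the density of $Y+\sigma Z$. By (8), $p\ge(1-C\tau^q\Lambda^\alpha)\tilde p$. It therefore suffices to prove the bound for $\tilde p$.

Since $\tilde p(e)\ge\phi_\sigma(|e|+1/\Lambda)$, we have $\phi(e)/\tilde p(e)\le C\exp(Ce^2/\Lambda^2)$. Splitting the integral at $|e|=\Lambda$ gives

$$\int\frac{\phi^2}{\tilde p}-1=\int\frac{(\tilde p-\phi)^2}{\tilde p}\le C\int\frac{(\tilde p-\phi)^2}{\phi}+C\exp(-c\Lambda^2).$$

By Parseval's identity for the Hermite polynomials $\mathrm{He}_k$, the last integral equals $\sum_{k\ge1}a_k^2/k!$, where

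$$a_k=E\,\mathrm{He}_k(Y+\sigma Z)=E\big(Y+\mathrm i\sqrt\nu\,Z\big)^k .$$

For $k\ge r$, Jensen's inequality gives $\nu^{k/2}\le E|Y|^k$, and hence

$$|a_k|\le C^k\sqrt{k!}\,E|Y|^k\le C^k\sqrt{k!}\,\Lambda^{r-k}E|Y|^r .$$

By (8), $E|Y|^r\le C\Lambda\tau^{\min(r,q)}$. The terms with $k\ge r$ therefore sum to at most $\tau^{\gamma-o(1)}$.

For $k<r$, the choice of $b$ and $\nu$ makes $a_k=0$, except for $a_3$ in the plateau family. There $\int_0^\infty w(1+w/\tau^3)^{-3}dw=O(\tau^6)$, so

$$EW_1^k=\frac{\tau^k}{k+1}\big(1+O(\tau^2)\big)+O(\tau^5),\qquad k=1,2,3 .$$

The uniform law has third cumulant zero. Hence $a_3=E(W_1-EW_1)^3=O(\tau^5)$, and $a_3^2=O(\tau^\gamma)$. ∎

### Proof of Theorem 3

Write $\hat u_i=\hat u_i^{(\vartheta)}$, and put

$$K=\frac{\vartheta(1+q)}\gamma,\qquad \omega=\frac q{\vartheta(1+q)}<1 .$$

Note that $K=q/(\omega\gamma)>1$. Let $S_i=(\hat e_i)_+-\hat u_i\in[0,(\hat e_i)_+]$ be the amount of shrinkage. Then

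$$|\hat u_i-u_i|\le S_i+|z_i|+C . \tag{9}$$

Fix $\delta\in(0,1)$. Let $p_*$ be the density from Lemma 6 at $\tau_*=\rho^{(1+\delta)/\gamma}$, so that $\int\phi^2/p_*\le1+\rho$ for large $n$. By Markov's inequality, with probability at least $1-n^{-3}$,

$$\sum_{I_0}\log\frac{\phi(z_i)}{p_*(z_i)}\le s+3\log n .$$

Add this requirement to $\Omega$. Put $g_i=\log p_*(e_i)-\log\hat p_i(e_i)$. The fitted model maximizes the likelihood, so $\sum_ig_i\le0$. On $\Omega$, Lemma 1 then gives

$$\sum_{I_0}\hat H_i^2+\sum_{I_1}g_i\le s+C\log^2n=o(sL). \tag{10}$$

Steps 1 to 3 take place on $\Omega$.

**Step 1: the fitted threshold.** If $e_i\ge0$, Lemma 5 gives $g_i\ge-CL$. If $e_i<0$, then $|e_i|\le|z_i|$ and $g_i\ge-C(1+z_i^2)$. By (10), $\hat H_j\le h=L\sqrt\rho$ for some $j$.

Lemma 3 and (8) now give $\hat\sigma\to1$ and $\hat\tau\le\rho^{1/(2r)-o(1)}$. Inequality (6) with $J=[L,L+1]$, together with Lemma 5, gives $\hat\tau^q\le\rho^{1-o(1)}$. Thus $\hat\Lambda\ge(1-o(1))L/\gamma$, or

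$$\hat T^2\ge(1-o(1))\,2KL . \tag{11}$$

**Step 2: efficient firms and the lower bound.** Fix $c_1\in(1,K)$. By (11) and Lemma 4(a), a firm in $I_0$ has $\hat u_i=0$ unless $z_i>\sqrt{2c_1L}$. The expected loss from $I_0$ on $\Omega$ is therefore at most

$$nE\big[(Z+C)^2\mathbf 1\{Z>\sqrt{2c_1L}\}\big]=n\rho^{c_1-o(1)}=o(s).$$

Likewise, if $u_i=\sqrt{2c_1L}$ on $I_1$, every firm in $I_1$ with $z_i\le L^{1/4}$ has $\hat u_i=0$. The risk at this vector is at least $(1-o(1))2c_1sL$. Hence $\liminf\mathcal R_n\ge K$.

**Step 3: inefficient firms.** Let $\boldsymbol u\in\mathcal U_s$ be arbitrary, and put

$$t^2=2(1+\delta)^4KL,\qquad F=\{i\in I_1:S_i>t\}.$$

We claim that $\sum_FS_i^2=o(sL)$. Suppose that $F$ is nonempty. By Lemma 4(b), each $i\in F$ satisfies

$$t<\hat e_i<(1+\delta)\hat T . \tag{12}$$

Hence $\hat\Lambda>(1+\delta)^2L/(\gamma\hat\sigma^2)$, and so $\hat\tau\le\tau_*$ for large $n$.

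We first show that no firm in $I_1$ loses much likelihood under $p_*$. Both noise variances tend to one, so for each fixed $\zeta$ and large $n$ we may use Lemma 5 with $\sigma$ replaced by $1$. Since $\hat\tau\le\tau_*$, for $e_i\ge0$ we obtain

$$\frac{\hat p_i(e_i)}{p_*(e_i)}\le C_\zeta\Big[1+\min\big\{\exp(\zeta e_i^2),\ \tau_*^{-q}\exp(-e_i^2/4)\big\}\Big]\le C_\zeta\tau_*^{-4\zeta q}.$$

As $\zeta$ is arbitrary, this and the bound for $e_i<0$ in Step 1 give

$$g_i\ge-o(L)-Cz_i^2\qquad\text{for all }i\in I_1. \tag{13}$$

Next we show that each firm in $F$ gains likelihood in proportion to $\hat e_i^2$. For $i\in F$ we have $e_i=(1+o(1))\hat e_i$, and (12) gives

$$q\hat\Lambda=\frac{\omega\hat T^2}{2\hat\sigma^2}\ge\frac{(1-o(1))\,\omega\hat e_i^2}{2(1+\delta)^2},\qquad q\log\frac1{\tau_*}=\frac{\omega t^2}{2(1+\delta)^3}\le\frac{\omega\hat e_i^2}{2(1+\delta)^3}.$$

Choose $\zeta$ so small that $1-2\zeta\ge\omega$. Lemma 5 yields

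$$g_i\ge\min\Big\{\frac{(1-2\zeta)e_i^2}2,\ q\hat\Lambda\Big\}-q\log\frac1{\tau_*}-C\ge c_\delta\hat e_i^2\ge c_\delta S_i^2 .$$

Inserting this bound and (13) into (10) proves the claim.

It follows that $\sum_{I_1}S_i^2\le st^2+o(sL)$. By (9), the bound $\sum_{I_1}z_i^2\le2s$ and Minkowski's inequality,

$$\sum_{I_1}(\hat u_i-u_i)^2\le(1+o(1))(1+\delta)^4\,2KsL\quad\text{on }\Omega .$$

**Step 4: the complement of $\Omega$.** Define $g_i^\circ$ like $g_i$, with the density of the fit $(\beta,1,f_{\bar\tau})$ in place of $p_*$. For every sample, $\sum_ig_i^\circ\le0$, and Lemma 5 gives $g_i^\circ\ge-C(1+z_i^2)$.

Suppose $S_i$ exceeds a large constant. Then $e_i\ge\hat e_i/2$, and $\hat e_i<2\hat T$ by Lemma 4(b). Thus $\hat\tau^q\le\exp(-c\hat e_i^2)$, and Lemma 5 gives $g_i^\circ\ge c\hat e_i^2-C$.

Hence $g_i^\circ\ge cS_i^2-C(1+z_i^2)$ for every $i$. Summing over $i$ and using (9), the total loss is always at most $C\sum_i(1+z_i^2)$. By Cauchy–Schwarz, its expectation over $\Omega^c$ is at most $CnP(\Omega^c)^{1/2}=o(1)$.

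Steps 2 to 4 give $\limsup\mathcal R_n\le(1+\delta)^4K$. Letting $\delta\to0$ completes the proof. ∎
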